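# Coarse Grid Correction Can Destroy Convergence from Positive Initial Vectors in Elliptic Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multiplicative subspace correction for the Rayleigh quotient finds the lowest eigenpair from a positive initial vector, and a coarse grid is added to make its rate scalable. We show that these two properties cannot be combined in general. We consider scalar diffusion on the unit square, with linear elements on uniform grids and exact subspace solves. Suppose that the coefficient is constant on the coarse squares and that the coarse meshsize $H$ and the relative overlap are small. Then every eigenvalue that lies a fixed margin below the lowest coarse eigenvalue is the limit of the two-level method from some positive vector. This vector agrees with the lowest eigenvector to relative error $O(H)$ at every node. A checkerboard coefficient of contrast 25 gives convergence to the second and third eigenvalues. A layered coefficient gives convergence to any prescribed number of eigenvalues, for every overlap up to $H$. In both examples the coefficient oscillates on the scale $H$, while the contrast is fixed and the first spectral gap stays bounded below. For these examples the order $H$ is sharp, at fixed relative overlap and among initial vectors with bounded Rayleigh quotient.

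## 1.1 Introduction

Schwarz methods can be applied to an elliptic eigenvalue problem by minimizing the Rayleigh quotient $F$ over one subspace at a time. Since $F$ is not convex, one must ask which initial vectors lead to the lowest eigenvalue $\lambda_1$. This paper answers the question for positive initial vectors and the two-level method, in a model setting.

The one-level method is due to Kaschiev [Kas88] and Malyasov [Mal92]. Lui [Lui96] proved convergence of a two-subdomain variant when $F(u^0)<\lambda_2$. Chan and Sharapov [CS96] (see also [CS02]) replaced this condition by positivity of $u^0$, which is easy to check. They then added a coarse grid and stated an asymptotic rate independent of the meshsize and the number of subdomains. The natural improvement of their two theorems would be convergence of the two-level method from every positive vector.

The other guarantees that we know place different conditions on the start or on the coarse grid. Cai, Mandel and McCormick [CMM97] prove local convergence of Rayleigh quotient multigrid, and global convergence of a full multigrid version. The theory of preconditioned inverse iteration assumes $F(u^0)<\lambda_2$ [KN03], or an angle condition in the norm of the preconditioner [AKSV24]. Shao and Chen [SC23] start from the coarse eigenvector and require a sufficiently fine coarse grid.

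On the negative side, coarse corrections are known not to preserve positivity of the iterates [HMW23], although this alone says nothing about their limit. A greedy Rayleigh quotient algorithm can converge to a higher eigenvalue [CEL13, Example 7.2]. We know of no earlier example in which a coarse grid changes the limit reached from a positive vector.

In this work we show that the improvement is false, even for vectors that are very close to the lowest eigenvector in every component. The reason is that the coarse correction sees the current vector only modulo the coarse space. A higher eigenfunction can therefore be encoded in a small oscillation, its difference from a coarse approximation. We add this oscillation to a multiple of the lowest eigenvector. If the subdomain solves change it only slightly, the coarse correction restores approximately the higher eigenfunction. A topological argument then gives exact convergence to a higher eigenvalue.

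## 1.2 Subspace correction for the model problem

Consider
$$-\operatorname{div}(a\nabla u)=\lambda u\quad\text{in }\Omega=(0,1)^2,\qquad u|_{\partial\Omega}=0,\qquad 1\le a(x)\le K. \tag{1.1}$$
Divide $\Omega$ into coarse squares $Q_1,\dots,Q_J$ of side $H\le1/2$, numbered in any order. Divide these into fine squares of side $h$, and cut every square along its diagonal of positive slope. Let $V_0\subset V\subset H_0^1(\Omega)$ be the coarse and fine spaces of continuous piecewise linear functions. For an overlap $\delta\in[h,H]$ that is a multiple of $h$, put
$$\Omega_i=\{x\in\Omega:\operatorname{dist}_\infty(x,Q_i)<\delta\},\qquad V_i=V\cap H_0^1(\Omega_i).$$
Then $V=V_1+\dots+V_J$, and each point lies in at most nine subdomains.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $\|\cdot\|_p$ for the $L^p$ norm, and
$$(u,v)_a=\int_\Omega a\nabla u\cdot\nabla v,\qquad F(u)=\frac{\|u\|_a^2}{\|u\|^2}.$$
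The discrete problem $Au=\lambda Mu$ has eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and $L^2$-orthonormal eigenvectors $u_1,u_2,\dots$. We have
$$\|v\|_a^2=\sum_{xy}c_{xy}(v_x-v_y)^2,\qquad 1\le c_{xy}\le K, \tag{1.2}$$
where the sum is over the horizontal and vertical fine edges that do not lie in $\partial\Omega$. Thus $A$ is an irreducible M-matrix. By the Perron–Frobenius theorem applied to $A^{-1}M$, the eigenvalue $\lambda_1$ is simple and we may take $u_1>0$.

Let $\mu_i$ be the minimum of $F$ on $V_i$, and write $\lambda_H=\mu_0$ for the lowest coarse eigenvalue. Interpolating $\sin\pi x_1\sin\pi x_2$ shows that $\lambda_H$ is at most an absolute constant times $K$. Since $\Omega_i$ lies in a square of side $3H$,
$$\|d\|\le H\|d\|_a\quad(d\in V_i),\qquad \mu_i\ge H^{-2}\qquad(1\le i\le J). \tag{1.3}$$

Let $T_iu$ be the minimizer of $F$ on $u+V_i$.

**Algorithm 1 (One-level and two-level subspace correction)**
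Put $S=T_J\cdots T_1$ and $T=T_0S$. Given $u^0$, for $k=0,1,\dots$ compute

- $u^{k+1}=Su^k$ in the one-level method,
- $u^{k+1}=Tu^k$ in the two-level method.

These are the methods of [CS96]. They commute with scaling, so normalization can be omitted. We say that a method *reaches* $\lambda$ from $u^0$ if $F(u^k)\to\lambda$ and the distance from $u^k/\|u^k\|$ to the eigenspace of $\lambda$ tends to zero. Every step in the runs that we construct satisfies the hypothesis of part (a) below, and so is uniquely defined.

**Lemma 1**

(a) *If $\inf_{u+V_i}F<\mu_i$, then $T_i$ is uniquely defined and continuous near $u$, and*
$$(T_iu,d)_a=F(T_iu)\,(T_iu,d)\qquad(d\in V_i). \tag{1.4}$$

(b) *If $c\le\mu_i$, the set $\{v\in u+V_i: v\neq0,\ F(v)<c\}$ is convex.*

(c) *Let $G$ be $S$ or $T$, and let $F(u)$ be smaller than all the $\mu_i$ involved in $G$. If $F(Gu)=F(u)$, then $u$ is an eigenvector and $Gu=u$. In any case the iteration of $G$ reaches some eigenvalue from $u$.*

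(d) *If $u^0>0$ and $F(u^0)<H^{-2}$, the one-level method reaches $\lambda_1$.*

*Proof.* (a) The hypothesis is an open condition and implies $u\notin V_i$. The lowest Ritz value on $V_i+\operatorname{span}\{u\}$ is below $\mu_i$, so its eigenspace meets $V_i$ only in $0$. Hence this Ritz value is simple, and exactly one of its Ritz vectors lies in $u+V_i$. That vector depends continuously on $u$ and satisfies (1.4).

(b) The function $\|v\|_a^2-c\|v\|^2$ is convex on $u+V_i$.

(c) If $F(Gu)=F(u)$, uniqueness shows that every step fixes $u$. Then (1.4) holds on all of $V$. In general $F(G^ku)$ decreases to a limit. By continuity, each accumulation point $y$ of the normalized iterates has $F(Gy)=F(y)$ equal to that limit.

(d) Let $I$ be the set of nodes in $\Omega_i$, and let $B=A-F(T_iu)M$. The block $B_{II}$ is positive definite, and $B$ has nonpositive off-diagonal entries. Hence $B_{II}^{-1}\ge0$. By (1.4) the new values on $I$ are $-B_{II}^{-1}B_{I,I^c}u_{I^c}$, so the iterates stay nonnegative. Now apply (c), noting that a nonnegative eigenvector cannot be orthogonal to $u_1$. ∎

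Part (d) is the case of [CS96, Theorem 1] that we need.

## 1.3 Coarse grid correction and positive initial vectors

We need a measure of how much the subdomain solves can change a smooth function. Choose constants $a_i\in[0,K]$ and $L\ge1$, and put
$$\omega=\sum_{i=1}^J\mathbf 1_{\Omega_i}\frac{(a-a_i)^2}{a}.$$
Extend $a$ and $\omega$ to the plane by even reflection and define
$$\kappa=\Big(\sup_Q\frac1{|Q|}\int_Q a^{-1}\Big)\Big(\sup_Q\frac1{|Q|}\int_Q\omega\Big), \tag{1.5}$$
where $Q$ ranges over the axis-parallel squares of side $LH$. Always $\kappa\le9K^2$.

**Theorem 1** *Given $K$, $L$ and $\gamma>0$, there are $H_0>0$ and $C_0\le1/(2H_0)$, depending only on these three numbers, with the following property. Let $H\le H_0$, and suppose that for some $j$*
$$(1+\kappa+\gamma)\lambda_j\le\min(\lambda_{j+1},\lambda_H). \tag{1.6}$$
*Then for every $m\le j$ there is $u^0\in V$ with*
$$(1-C_0H)\,u_1\le u^0\le(1+C_0H)\,u_1,\qquad F(u^0)\le C_0, \tag{1.7}$$
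*from which the two-level method reaches $\lambda_m$, while the one-level method reaches $\lambda_1$.*

The proof is given in Sections 1.5 and 1.6. After any coarse correction we have $F\le\lambda_H$, so no eigenvalue above $\lambda_H$ can be reached from any vector. When the coefficient is resolved by the coarse grid and the overlap is small, this is essentially the only restriction.

**Theorem 2** *Let $a$ be constant on each coarse square, and let $0<\gamma<1$. If $H$ and $\delta/H$ are sufficiently small in terms of $K$ and $\gamma$, then the two-level method reaches every eigenvalue $\lambda_m\le(1-\gamma)\lambda_H$ from some vector satisfying (1.7), with $C_0=C_0(K,\gamma)$.*

*Proof.* Take $L=1$ and $a_i=a|_{Q_i}$. Then $\omega\le9K^2$, and $\omega$ vanishes at distance more than $\delta$ from the coarse grid lines. Hence $\kappa\le36K^2\delta/H$.

Let $\nu_1\le\nu_2\le\cdots$ be the Dirichlet eigenvalues of the Laplacian on $\Omega$, that is, the numbers $\pi^2(k^2+l^2)$ with $k,l\ge1$. Since $\lambda_i\ge\nu_i$, at most $n_0=n_0(K)$ of the $\lambda_i$ lie below $\lambda_H$. Put $\gamma'=\gamma/(n_0+1)$. The interval $((1-\gamma)\lambda_H,\lambda_H)$ contains an open subinterval of length $\gamma'\lambda_H$ that is free of eigenvalues. If $\lambda_j$ is the last eigenvalue below this subinterval, then $j\ge m$ and
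$$(1+\gamma')\lambda_j\le\min(\lambda_{j+1},\lambda_H).$$
Apply Theorem 1 with $\gamma'/2$ in place of $\gamma$, taking $\delta/H$ so small that $\kappa\le\gamma'/2$. ∎

The next result, proved in Section 1.7, limits how close to $u_1$ a failing vector can be.

**Theorem 3** *There is $C=C(K)$ with the following property. If $|u^0-u_1|\le\varepsilon u_1$ with $\varepsilon\le1/2$, and $F(u^0)\le1/(300H^2)$, then*
$$F(Su^0)\le\lambda_1+C\Big(\frac{\varepsilon}{\delta}+HF(u^0)\Big)^2 .$$
*If the right side is smaller than $\min(\lambda_2,\lambda_H)$, the two-level method reaches $\lambda_1$ from $u^0$.*

## 1.4 Examples

Both examples have $a(x)=\alpha(x/H)$, where $\alpha$ is a fixed periodic function with a scalar homogenized coefficient $\bar\alpha$. In this situation, for every $i$,
$$\lambda_i\to\bar\alpha\nu_i\qquad\text{as }H\to0\text{ and }h/H\to0. \tag{1.8}$$

Indeed, the eigenvalues of the continuous problem (1.1) converge to $\bar\alpha\nu_i$ [Kes79, JKO94], and they bound $\lambda_i$ from below. For the upper bound, fix $\eta>0$ and an $i$-dimensional space of functions $U\in C_c^\infty(\Omega)$ with $\|\nabla U\|^2\le(\nu_i+\eta)\|U\|^2$. Choose a smooth periodic approximate corrector $\chi$ such that the mean of $\alpha|\xi+\nabla(\chi\cdot\xi)|^2$ is at most $(\bar\alpha+\eta)|\xi|^2$ for all $\xi$. As $H\to0$, the Rayleigh quotients of
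$$U+H\chi(x/H)\cdot\nabla U$$
have upper limit at most $(\bar\alpha+\eta)(\nu_i+\eta)$, uniformly on this space. Their second derivatives are $O(1/H)$, so interpolation on the fine grid changes their gradients by $O(h/H)$. The min-max principle gives (1.8).

**Example 1 (Checkerboard, small overlap).** *Let $a$ take the values $1$ and $25$ on the coarse squares in a checkerboard pattern. If $H$ and $\delta/H$ are sufficiently small, the two-level method reaches $\lambda_2$ and $\lambda_3$ from vectors satisfying (1.7).*

*Proof.* For a checkerboard with values $1$ and $K$ we have $\bar\alpha=\sqrt K$ [Kel64, Dyk71]. Since $h\le\delta$, (1.8) shows that $\lambda_1,\lambda_2,\lambda_3$ are close to $10\pi^2,25\pi^2,25\pi^2$.

For $v\in V_0$, the integral of $|\nabla v|^2$ over a coarse square is half the sum of the squared differences of $v$ along its four sides. Each interior side belongs to one square of each color. Therefore
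$$\|v\|_a^2=\tfrac{1+K}2\|\nabla v\|^2,\qquad \lambda_H\ge(1+K)\pi^2=26\pi^2 .$$
Apply Theorem 2 with $\gamma=1/50$. ∎

For general $K$ the same proof applies to all modes with $k^2+l^2<K^{1/2}+K^{-1/2}$.

**Example 2 (Layers, any overlap).** *For every $m$ there are an integer $L$ and a contrast $K$ with the following property. Let $a=1$ where $x_1$ or $x_2$, taken modulo $LH$, lies in $(0,H/2)$, and let $a=K$ elsewhere. If $H$ and $h/H$ are sufficiently small, then for every overlap $\delta\in[h,H]$ the two-level method reaches each of $\lambda_1,\dots,\lambda_m$ from a vector satisfying (1.7).*

*Proof.* Choose $j\ge m$ and $\gamma>0$ with $(1+3\gamma)\nu_j\le\nu_{j+1}$, and put $K=\nu_{j+1}L$.

The pattern has the symmetries of a square, so $\bar\alpha$ is scalar. In the cell problem, use a function of $x_1$ with slope $2L$ in the vertical layers and slope $0$ elsewhere. This gives $\bar\alpha\le2L$. On the other hand, $a=K$ on at least a quarter of every coarse triangle. Hence
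$$\lambda_H\ge K\pi^2/2>2L\nu_{j+1}\ge\bar\alpha\nu_{j+1}.$$

Set $a_i=0$ if $\Omega_i$ meets a layer and $a_i=K$ otherwise. Then $\omega\le9K$, and $\omega$ vanishes at distance more than $3H$ from the layers. For $LH\le1$, the two factors in (1.5) are therefore $O(1/L)$ and $O(K/L)$, with absolute constants. Thus $\kappa=O(\nu_{j+1}/L)$, and we fix $L$ so that $\kappa\le\gamma$. By (1.8), for small $H$ and $h/H$,
$$(1+2\gamma)\lambda_j\le\lambda_{j+1}\le\lambda_H .$$
So (1.6) holds. ∎

In both examples (with $m\ge2$ in the second), $\lambda_2/\lambda_1\to5/2$ and $\min(\lambda_2,\lambda_H)-\lambda_1$ stays bounded below. Fix the ratio $\delta/H$ and consider vectors with $F(u^0)\le C_0$. By Theorem 3, for small $H$ a componentwise relative error of at most $cH$ guarantees convergence to $\lambda_1$, with $c>0$ independent of $H$ and $h$. An error of at most $C_0H$ does not. So the order $H$ in (1.7) is sharp.

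Some dependence of the coefficient on $H$ is unavoidable. For a fixed coefficient, $\lambda_H<\lambda_2$ once $H$ is small enough.

## 1.5 A topological lemma

Let $E_m=\operatorname{span}\{u_1,\dots,u_m\}$, and let $\pi_m$ be the $L^2$-orthogonal projection onto $E_m$. The following argument is in the spirit of Lusternik–Schnirelmann theory, but it does not assume that the family of vectors is symmetric.

**Lemma 2** *Let $\lambda_j<\Lambda\le\min(\lambda_{j+1},\mu_0,\dots,\mu_J)$ and $X=\{v\ne0:F(v)<\Lambda\}$. Let $\Sigma$ be the $L^2$ unit sphere of $E_j$. Suppose that $\Phi:\Sigma\to X$ is continuous and homotopic in $X$ to the inclusion. Then for every $m\le j$ the two-level method reaches $\lambda_m$ from some point of $\Phi(\Sigma)$.*

*Proof.* It suffices to treat indices $m\le j$ with $\lambda_m<\lambda_{m+1}$. For such $m$ put
$$X_m=\{v\in X:F(v)<\lambda_{m+1}\}.$$
The projection $\pi_m$ has no zero on $X_m$. By Lemma 1(a,b), each $T_i$ maps $X_m$ into itself and is homotopic there to the identity along line segments. The same mapping and homotopy properties follow for $T$.

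Call a nonempty compact set $Y\subset X_m$ *$m$-essential* if $\pi_m:Y\to E_m\setminus\{0\}$ is not homotopic to a constant. If $Y$ is $m$-essential, so is $TY$, because $\pi_mT$ and $\pi_m$ are homotopic on $Y$. The set $\Phi(\Sigma)$ is $j$-essential. The lemma follows by downward induction from two claims about an $m$-essential set $Y$.

*Claim 1: $\lambda_m$ is reached from some point of $Y$.*

The complement in $E_m$ of the ray $\{tu_m:t\ge0\}$ is contractible. Hence $\pi_m(T^kY)$ meets this ray for every $k$. A vector that projects onto the ray is orthogonal to $u_1,\dots,u_{m-1}$, so it has $F\ge\lambda_m$. The compact sets $\{y\in Y:F(T^ky)\ge\lambda_m\}$ are therefore nonempty and nested. From a point in their intersection, the method reaches an eigenvalue in $[\lambda_m,\lambda_{m+1})$, by Lemma 1(c).

*Claim 2: if $\lambda_m>\lambda_1$ and $l$ is the largest index with $\lambda_l<\lambda_m$, then some $T^kY$ contains an $l$-essential set.*

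Put
$$Y_k=\{v\in T^kY:\|\pi_lv\|\ge\tfrac12\|\pi_mv\|\}.$$
We first show that $Y_k\subset X_l$ for large $k$. The numbers $\max_{T^kY}F$ decrease to $\lambda_m$. Otherwise the nested-set argument would produce an eigenvalue in $(\lambda_m,\lambda_{m+1})$.

Suppose that for infinitely many $k$ there is $y_k\in T^{k-1}Y$ with $Ty_k\in Y_k$ and $F(Ty_k)\ge\lambda_m$. An accumulation point $y$ of $y_k/\|y_k\|$ satisfies $F(y)=F(Ty)=\lambda_m$. By Lemma 1(c), $Ty=y$ is an eigenvector for $\lambda_m$. Then $\pi_lTy=0$ and $\pi_mTy\neq0$, which contradicts the inequality defining $Y_k$.

Now fix a large $k$, and suppose that $Y_k$ is empty or is not $l$-essential. By Borsuk's homotopy extension theorem, $\pi_l|_{Y_k}$ extends to a continuous map $g:T^kY\to E_l\setminus\{0\}$. Let $q=\pi_m-\pi_l$.

The linear homotopy from $\pi_m=\pi_l+q$ to $g+q$ has no zero: it is stationary on $Y_k$, and $q\ne0$ off $Y_k$. The linear homotopy from $g+q$ to $g$ has no zero either. Finally $g$ misses the ray through $u_m$. Hence $T^kY$ is not $m$-essential, a contradiction. ∎

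## 1.6 Construction of the initial vectors

In this section $C$ denotes constants that depend only on $K$ and $L$. Let $\Pi_i$ be the $a$-orthogonal projection of $H_0^1(\Omega)$ onto $V_i$, and define the seminorm
$$R(v)=\Big(\sum_{i=1}^J\|\Pi_iv\|_a^2\Big)^{1/2}\le3\|v\|_a .$$
Our first estimate is a nonlinear version of the energy identity for product methods [BPWX91].

**Lemma 3** *Let $\rho=F(u)\le1/(36H^2)$ and $r=R(u)+3H\rho\|u\|$. Then*
$$\|Su-u\|_a^2\le\frac{r^2}{1-18\rho H^2},\qquad \|Su-u\|\le12Hr .$$

*Proof.* Let $d_i\in V_i$ be the successive corrections. Put
$$y_i=d_1+\dots+d_i,\qquad D^2=\sum_i\|d_i\|_a^2,\qquad g=\sum_i|d_i| .$$
Then $|y_i|\le g$, and (1.3) gives $\|g\|\le3HD$. Sum the identities
$$\|y_i\|_a^2-\|y_{i-1}\|_a^2=2(y_i,d_i)_a-\|d_i\|_a^2$$
and use (1.4), with $F(u+y_i)\le\rho$. This gives
$$\|y_J\|_a^2+D^2=2\sum_i\big[F(u+y_i)(u+y_i,d_i)-(u,d_i)_a\big]\le2\rho\int_\Omega(|u|+g)g+2R(u)D .$$
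Thus $\|y_J\|_a^2\le2rD-(1-18\rho H^2)D^2$. Maximizing over $D$ proves the first bound. The same inequality gives $D\le4r$, which proves the second. ∎

Next we record two facts that hold uniformly over coefficients $1\le a\le K$. The first is the finite element form of Meyers' estimate [Mey63], [BS08, Section 8.6]. The second uses Moser's logarithmic test function argument [Mos61].

**Lemma 4**

(a) *There is $p=p(K)>2$ such that, if $w\in V$ and $(w,v)_a=(g,v)$ for all $v\in V$, then $\|\nabla w\|_p\le C\|g\|$.*

(b) *For every $\beta>0$ there is $\tau=\tau(K,\beta)>0$ such that $u_1<\tau$ at no more than $\beta h^{-2}$ interior nodes.*

*Proof.* (a) Let $P$ be the orthogonal projection of $L^2(\Omega)^2$ onto $\nabla V$. It is the projection onto $\nabla H_0^1(\Omega)$ followed by the Ritz projection for the Laplacian. The former is bounded in $L^4$, by reflection and the Calderón–Zygmund inequality. The latter is bounded in $W^{1,4}$ uniformly in $h$ on a convex polygon with quasi-uniform meshes [RS82]. By interpolation with $L^2$, we can choose $p\in(2,4)$ such that $(1-1/K)\|P\|_{L^p\to L^p}<1$, uniformly in $h$.

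The field $f=\nabla(-\Delta)^{-1}g$ satisfies $\|f\|_4\le C\|g\|$ and $P(a\nabla w)=Pf$. Hence
$$\nabla w=P\big((1-a/K)\nabla w\big)+Pf/K,$$
and (a) follows.

(b) Write $u=u_1$, and let $\zeta_x=\operatorname{dist}(x,\partial\Omega)$ and $q_x=\zeta_x/u_x$ at interior nodes. Let $v\in V$ have nodal values $\zeta_x^2/u_x$. Then $(u,v)_a=\lambda_1(u,v)\ge0$. On an edge joining two interior nodes,
$$(u_x-u_y)(v_x-v_y)=(\zeta_x-\zeta_y)^2-\zeta_x\zeta_y\frac{(q_x-q_y)^2}{q_xq_y}.$$
On an edge ending at the boundary, the same identity holds without the last term. Since $(q_x-q_y)^2/(q_xq_y)\ge(\log q_x-\log q_y)^2$, formula (1.2) gives
$$\sum_{xy\ \rm interior}\zeta_x\zeta_y(\log q_x-\log q_y)^2\le2K .$$

By (a) and the Sobolev inequality, $u\le C$. Together with $\|u\|=1$, this shows that $u\ge1/2$ at $ch^{-2}$ or more nodes, where $c=c(K)>0$. At these nodes $q\le1$.

Let $N_r$ be the square grid of nodes with $\zeta\ge r$. It omits at most $4rh^{-2}$ interior nodes. For $r\le c/8$, the function $(\log q)_+$ therefore vanishes on a fixed fraction of $N_r$. The discrete Poincaré inequality gives
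$$h^2\sum_{N_r}(\log q)_+^2\le Cr^{-2}.$$
Consequently, for $\tau<r$,
$$h^2\,\#\{x:u_x<\tau\}\le4r+\frac{C}{r^2\log^2(r/\tau)} .$$
Choose first $r$ and then $\tau$ small. ∎

We now approximate $w$ by a coarse function on which the subdomain solves have little effect.

**Lemma 5** *For every $t\ge1$ there is a linear map $w\mapsto w_H$ from $V$ to $V_0$ such that*
$$\|w-w_H\|\le CtH\|w\|_a,\qquad \|\nabla w_H\|_p\le C\|\nabla w\|_p,\qquad R(w_H)\le(\sqrt\kappa+C/t)\|w\|_a ,$$
*where $C$ does not depend on $t$.*

*Proof.* Extend $w$ to the plane by odd reflection. Let $G$ be the convolution of two probability densities: the uniform density on the centered square of side $LH$, and a standard radial mollifier of radius $tH$. The smooth function $U=G*w$ vanishes on $\partial\Omega$ by symmetry. It satisfies
$$\|U-w\|\le CtH\|\nabla w\|,\qquad\|\nabla U\|_p\le\|\nabla w\|_p,\qquad\|D^2U\|\le\frac{C}{tH}\|\nabla w\| .$$
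Let $w_H$ be the coarse nodal interpolant of $U$. Standard interpolation estimates give the first two assertions (recall that $p>2$), and also $\|U-w_H\|_a\le Ct^{-1}\|w\|_a$.

For $d\in V_i$,
$$(U,d)_a=\int_{\Omega_i}(a-a_i)\nabla U\cdot\nabla d-a_i\int_{\Omega_i}d\,\Delta U .$$
By (1.3) and the definition of $\omega$,
$$R(U)\le\Big(\int_\Omega\omega|\nabla U|^2\Big)^{1/2}+3KH\|\Delta U\| .$$
The Cauchy–Schwarz inequality gives $|\nabla U|^2\le(G*a^{-1})\,\big(G*(a|\nabla w|^2)\big)$. Convolution with $G$ is symmetric on evenly reflected functions, so
$$\int_\Omega\omega|\nabla U|^2\le\|G*a^{-1}\|_\infty\int_\Omega(G*\omega)\,a|\nabla w|^2\le\kappa\|w\|_a^2 .$$
The last assertion follows from $R(w_H)\le R(U)+3\|U-w_H\|_a$. ∎

*Proof of Theorem 1.* Let $s\in(0,1)$ be a small number, to be fixed in Step 3. The constants $C$ do not depend on $s$. We assume $H\le s^2$. For small $s$ this gives $\mu_i>\lambda_H$ for $i\ge1$. Put $\Lambda=\min(\lambda_{j+1},\lambda_H)$, and let $X$ and $\Sigma$ be as in Lemma 2. Note that $\lambda_j\le\lambda_H\le C$.

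Each $w\in\Sigma$ satisfies $(w,v)_a=(g,v)$ on $V$ for some $g$ with $\|g\|\le\lambda_j$. Hence $\|\nabla w\|_p\le C$ by Lemma 4(a), and $R(w)\le3H\lambda_j$ by (1.3). Apply Lemma 5 with $t=1/s$ and put $z=w-w_H$. Then
$$\|z\|\le CH/s,\qquad\|\nabla z\|_p\le C,\qquad R(z)\le\sqrt{\kappa\lambda_j}+Cs. \tag{1.9}$$

*Step 1: a positive vector close to $z$.* Define $\beta$ by $\beta^{1/2-1/p}=s$, and take $\tau$ from Lemma 4(b). By (1.9) and $h^2\sum_xz_x^2\le4\|z\|^2$, there is $\Gamma=\Gamma(K,L,s)$ such that $|z|>\Gamma Hs\tau$ at no more than $\beta h^{-2}$ nodes. Assume also that $\Gamma H\le1/2$.

Let $\tilde z\in V$ be obtained by truncating each nodal value of $z$ to the interval $[-\Gamma Hsu_1(x),\,\Gamma Hsu_1(x)]$. Define
$$v(w)=su_1+\tilde z .$$
This vector depends continuously on $w$, and
$$|v(w)/s-u_1|\le\Gamma Hu_1. \tag{1.10}$$

Truncation changes at most $2\beta h^{-2}$ nodal values, so $\tilde z-z$ is supported on a set of area at most $6\beta$. Comparing differences along the two legs of each triangle gives $|\nabla\tilde z|\le|\nabla z|+|\nabla u_1|$. By Hölder's inequality,
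$$\|\tilde z-z\|_a\le C\beta^{1/2-1/p}=Cs .$$
Thus $v(w)=z+e$ with $\|e\|_a\le Cs$.

*Step 2: the subdomain solves.* We have $\|v(w)\|_a\le C$, and (1.10) gives $\|v(w)\|\ge s/2$. Hence $\rho=F(v(w))$ satisfies
$$\rho\le C/s^2,\qquad\rho H^2\le Cs^2,\qquad H\rho\|v(w)\|=\frac{H\|v(w)\|_a^2}{\|v(w)\|}\le Cs .$$
For small $s$, Lemma 3 applies with $r\le\sqrt{\kappa\lambda_j}+Cs$. Put $\xi=e+Sv(w)-v(w)$, which is continuous in $w$. We obtain
$$Sv(w)+w_H=w+\xi,\qquad\|\xi\|\le Cs,\qquad\|\xi\|_a^2\le\kappa\lambda_j+Cs. \tag{1.11}$$

*Step 3: the coarse correction.* Since $|(w,\xi)_a|\le\lambda_j\|\xi\|\le Cs$, the bounds (1.11) give
$$F(w+\sigma\xi)\le(1+\kappa)\lambda_j+Cs\qquad(0\le\sigma\le1).$$
As $\lambda_j\ge2\pi^2$, we can now fix $s=s(K,L,\gamma)$ so that the right side is smaller than $(1+\kappa+\gamma)\lambda_j\le\Lambda$. Then $w\mapsto w+\xi$ is homotopic in $X$ to the inclusion.

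By (1.11), the affine spaces $Sv(w)+V_0$ and $w+\xi+V_0$ coincide. Therefore
$$\Phi(w):=Tv(w)=T_0(w+\xi).$$
By Lemma 1(a,b), $\Phi$ is continuous and homotopic in $X$ to the inclusion. Lemma 2 provides $w\in\Sigma$ such that $\lambda_m$ is reached from $\Phi(w)$, and hence from $u^0=v(w)/s$.

This vector satisfies (1.7) with $C_0=\max(\Gamma,C/s^2)$, and we take $H_0=\min(s^2,1/(2C_0))$. The statement about the one-level method is Lemma 1(d). ∎

**Remark.** Theorem 1 asserts that failing vectors exist. It does not assert that they form a set of positive measure. Arbitrarily long stagnation, however, occurs on open sets.

To see this, let $j\ge2$. The set of $w\in\Sigma$ for which $\lambda_1$ is reached from $v(w)$ is open, nonempty, and not all of $\Sigma$. Since $\Sigma$ is connected, this set has a boundary point, and there $F(T^kv(w))\ge\lambda_2$ for all $k$. By continuity, for every $k$ and $\eta>0$ there is a nonempty open set of positive vectors from which $\lambda_1$ is reached although $F(u^k)>\lambda_2-\eta$. So even for a fixed discrete problem, the time needed to enter the asymptotic regime of [CS96, Theorem 2] is unbounded among the positive vectors that converge to the lowest eigenpair.

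## 1.7 Convergence from nearer initial vectors

*Proof of Theorem 3.* Let $b(u,v)=(u,v)_a-\lambda_1(u,v)$. This form is positive semidefinite. Its matrix $B$ has nonpositive off-diagonal entries and satisfies $Bu_1=0$. For functions $q,q'$ on the interior nodes, with products taken nodewise,
$$b(u_1q,u_1q')=\mathcal E(q,q'):=\sum_{xy}k_{xy}(q_x-q_y)(q'_x-q'_y),\qquad k_{xy}=-B_{xy}u_1(x)u_1(y)\ge0 .$$
The sum is over pairs of adjacent interior nodes, and $\sum k_{xy}\le Ch^{-2}$. We write $\mathcal E(q)=\mathcal E(q,q)$.

*Step 1: a linear sweep.* Let $\tilde v_0=u^0$, and define $\tilde v_i\in\tilde v_{i-1}+V_i$ by $b(\tilde v_i,d)=0$ for all $d\in V_i$. As in Lemma 1(d), each step is a nonnegative linear map, and it fixes $u_1$. Hence $q_i=\tilde v_i/u_1-1$ satisfies $|q_i|\le\varepsilon$.

We bound $\mathcal E(q_J)$ by a Caccioppoli argument. Fix $l$ and let $\eta=\eta_l=(1-\operatorname{dist}_\infty(\cdot,Q_l)/\delta)_+$. Put
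$$W_l(q,q')=\sum_{xy}k_{xy}\frac{\eta_x^2+\eta_y^2}2(q_x-q_y)(q'_x-q'_y),\qquad W_l(q)=W_l(q,q).$$
We have
$$\eta_x^2d_x-\eta_y^2d_y=\frac{\eta_x^2+\eta_y^2}2(d_x-d_y)+\frac{d_x+d_y}2(\eta_x+\eta_y)(\eta_x-\eta_y).$$
Therefore $\mathcal E(q,\eta^2d)=0$ implies
$$|W_l(q,d)|\le2\|d\|_\infty W_l(q)^{1/2}\mathcal E(\eta)^{1/2}. \tag{1.12}$$

Since $\eta$ vanishes outside $\Omega_l$, we may take $q=d=q_l$ in (1.12). This gives $W_l(q_l)^{1/2}\le2\varepsilon\,\mathcal E(\eta)^{1/2}$. For $i>l$ we may take $q=q_i$ and $d=q_i-q_{i-1}$, which gives
$$W_l(q_i)^{1/2}\le W_l(q_{i-1})^{1/2}+4\varepsilon\,\mathcal E(\eta)^{1/2}.$$
Step $i$ can change $W_l$ only if $\Omega_i$ meets $\overline\Omega_l$, which happens for at most 25 indices. Thus $W_l(q_J)\le C\varepsilon^2\mathcal E(\eta_l)$.

We have $\sum_l\eta_l^2\ge1$ at every node. Along an edge each $\eta_l$ changes by at most $h/\delta$, and only boundedly many of them change. Hence
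$$b(\tilde v_J,\tilde v_J)=\mathcal E(q_J)\le\sum_lW_l(q_J)\le C\varepsilon^2/\delta^2. \tag{1.13}$$

*Step 2: comparison with $S$.* Let $\rho=F(u^0)$ and $v_i=T_i\cdots T_1u^0$. Put
$$y_i=v_i-\tilde v_i,\qquad d_i=y_i-y_{i-1}\in V_i,\qquad D^2=\sum_i\|d_i\|_a^2 .$$
By (1.4), $b(y_i,d_i)=(F(v_i)-\lambda_1)(v_i,d_i)$. Also $|v_i|\le2u_1+\sum_l|d_l|$, and (1.3) gives $b(d_i,d_i)\ge(1-\rho H^2)\|d_i\|_a^2$. Summing as in Lemma 3 yields
$$b(y_J,y_J)+(1-\rho H^2)D^2\le12\rho HD+18\rho H^2D^2 .$$
Since $\rho H^2\le1/300$, it follows that
$$D\le24\rho H,\qquad b(y_J,y_J)\le72\rho^2H^2,\qquad\|y_J\|\le72\rho H^2\le1/4 .$$
As $\tilde v_J\ge u_1/2$, we get $\|v_J\|\ge1/4$. Together with (1.13), this gives
$$F(Su^0)-\lambda_1=\frac{b(v_J,v_J)}{\|v_J\|^2}\le C\Big(\frac\varepsilon\delta+H\rho\Big)^2 .$$

Finally, if $F(Su^0)<\min(\lambda_2,\lambda_H)$, then Lemma 1(a,c) shows that the two-level method reaches an eigenvalue below $\lambda_2$. ∎
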